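\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\def\bfbeta{{\boldsymbol\beta}}
\def\bfZ{{\bf Z}}
\def\bfz{{\bf z}}
\def\bfx{{\bf x}}
\def\EE{{\mathbb E}}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\def\cI{{\cal I}}
\def\cR{{\cal R}}
\def\parrow{\stackrel{p}{\longrightarrow}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nobreak\smallskip}

\title{An Elementary Proof of the Limit Theorem for Covariate-adjusted
Group Sequential Comparisons of Survival Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two treatments may have nonproportional hazards, a clinical trial can be
monitored through the difference of their covariate-adjusted survival
probabilities. Zhang, Logan and Martens (2024) showed that, under the null
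hypothesis, this difference converges in calendar time to a Gaussian process with
the canonical covariance structure. Their proof uses a martingale central limit
theorem and takes tightness from the empirical process theory of the Cox model with
staggered entry. We give a short, self-contained proof that needs neither. The
statistic is written exactly as an integral against a sum of independent counting
process martingales. Two applications of Doob's inequality bound the oscillation of
that sum, and one integration by parts then gives both asymptotic linearity and
tightness. The ordinary central limit theorem identifies the limit. We obtain the
full functional theorem, with unbounded covariates, from a subset of the original
conditions.
\end{abstract}

\section{Introduction}

A group sequential ({\bf GS}) trial examines its data several times, so its stopping
boundaries depend on the joint law of the successive test statistics. Standard
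boundaries apply when this law is asymptotically the canonical joint distribution
\citep{JT00}. Since error spending designs leave the analysis times open
\citep{LD83}, it is useful to know the limit of the statistic as a process in
calendar time. \citet{ZLM24} obtained this limit for the difference of two survival
probabilities ({\bf SPs}), adjusted for covariates as in \citet{ZLKZ07} through a
treatment-stratified proportional hazards ({\bf PH}) model. A parallel result for
restricted means appears in \citet{ZLM25}.

The difficulty in such theorems comes from staggered entry. Patients who enroll late
join the risk sets of failures already observed, so the Cox score and the Breslow
estimator are not martingales in calendar time. \citet{SS83} approximated the score
by a martingale, and \citet{Slud84} and \citet{GL91} treated rank statistics.
\citet{BGY97} developed a general theory for the Cox model by empirical process
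methods. The proof of \citet{ZLM24}, the only one we know for their theorem, has
three parts. It starts from an expansion of \citet{Zuck98}. It then splits each
counting process between analyses as in \citet{TBK95}, checks Lindeberg conditions,
and applies Rebolledo's central limit theorem. Finally, it deduces tightness from
Theorems 4.2 and 4.3 of \citet{BGY97}, which are functional limit theorems for the
Cox and Breslow estimators.

We prove the same theorem without quoting any asymptotic result for the Cox model.
Two observations make this short. First, the null hypothesis forces the two baseline
cumulative hazards to agree at the time of comparison, and the statistic becomes a
single integral with no remainder. Second, the integrator is a martingale in each of
the two time scales. Doob's inequality, used once in each scale on thin strips,
reduces its modulus of continuity to the fourth moment of a sum of independent
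variables. Its integrals can then be handled path by path, whether or not the
integrands are predictable.

The closest earlier argument is that of \citet{LXY13}. They treat the Cox score and
regression estimator, for bounded covariates and response dependent allocation, by
martingales in calendar and entry time, tightness estimates, integration by parts
and Rebolledo's theorem. The idea of removing a random integrand through integration
by parts is found there and in \citet{BGY97}. Iterating Doob's inequality is due to
\citet{Cair70}, and the use of concavity for consistency follows \citet{AG82}. Our
contribution is to combine these devices with the exact representation, so that the
whole theorem follows from one moment bound and one pathwise inequality.

Section 2 sets out the model and states the theorem. Section 3 considers uniform
accrual, which the original conditions exclude, and Section 4 compares the two
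proofs. All proofs are in the Supplementary Materials.

\section{Methods}

\subsection{Survival Data Notation}

Arm $i=0,1$ has $n_i$ patients, and $n=n_0+n_1$. Patient $j$ of arm $i$ has entry
time $E_{ij}\ge0$, failure and censoring times $T_{ij}$ and $C_{ij}$ measured from
entry, and covariates $\bfZ_{ij}\in\mathbb R^p$. Patients are independent, and
identically distributed within each arm. The entry time has distribution function
$G_i$ and is independent of $(T_{ij},C_{ij},\bfZ_{ij})$. We write $u$ for calendar
time and $s,t$ for survival time, all in $[0,\tau]$. Under complete follow-up the
counting process is $N_{ij}(t)=I(T_{ij}\le t\wedge C_{ij})$. At calendar time $u$ one
observes
\[
N_{ij}(u,t)=N_{ij}\{t\wedge(u-E_{ij})^+\},\qquad
Y_{ij}(u,t)=I\{T_{ij}\wedge C_{ij}\wedge(u-E_{ij})^+\ge t\}.
\]
Norms $|\cdot|$ are Euclidean, and $\int_0^t$ means $\int_{(0,t]}$.

\subsection{Covariate-adjusted Survival Probabilities}

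The stratified PH model specifies the hazard in arm $i$ as
\begin{equation}\label{model}
\lambda_i(t|\bfZ)=\lambda_{0i}(t)\exp(\bfbeta_0^T\bfZ),\qquad 0\le t\le\tau .
\end{equation}
Put $\Lambda_{0i}(t)=\int_0^t\lambda_{0i}(s)ds$, $w_{ij}=\exp(\bfbeta_0^T\bfZ_{ij})$
and $A_{ij}(t)=w_{ij}\Lambda_{0i}(t\wedge T_{ij}\wedge C_{ij})$. As in the proof of
\citet{ZLM24}, censoring is independent in the usual sense: $M_{ij}=N_{ij}-A_{ij}$ is
a martingale for the filtration generated by $E_{ij}$, $\bfZ_{ij}$ and the patient's
failure and censoring history. This holds if $T_{ij}$ and $C_{ij}$ are independent
given $\bfZ_{ij}$. Let $M_{ij}(u,t)=M_{ij}\{t\wedge(u-E_{ij})^+\}$.

With $\bfz^{\otimes k}=1,\bfz,\bfz\bfz^T$ for $k=0,1,2$, define
\[
S_{ki}(\bfbeta,u,t)=\frac1{n_i}\sum_jY_{ij}(u,t)e^{\bfbeta^T\bfZ_{ij}}\bfZ_{ij}^{\otimes k},
\qquad \bar\bfZ_i=\frac{S_{1i}}{S_{0i}},\qquad
V_i=\frac{S_{2i}}{S_{0i}}-\bar\bfZ_i^{\otimes2}.
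\]
The log partial likelihood is concave in $\bfbeta$. Its gradient and negative Hessian
are
\[
U(\bfbeta,u)=\sum_{i,j}\int_0^u\{\bfZ_{ij}-\bar\bfZ_i(\bfbeta,u,s)\}N_{ij}(u,ds),
\qquad
\cI(\bfbeta,u)=\sum_{i,j}\int_0^uV_i(\bfbeta,u,s)N_{ij}(u,ds).
\]
Let $\hat\bfbeta(u)$ be a root of $U(\cdot,u)$, defined arbitrarily if there is none.
Fix $t_0\in(0,\tau]$. The Breslow estimator at $t_0$ and the adjusted SP are
\[
\hat\Lambda_i(\bfbeta,u)=\frac1{n_i}\sum_j\int_0^{t_0}\frac{N_{ij}(u,ds)}{S_{0i}(\bfbeta,u,s)},
\qquad
\hat S_i(u,t_0)=\frac1n\sum_{l=0}^1\sum_{j=1}^{n_l}
\exp\bigl\{-e^{\hat\bfbeta(u)^T\bfZ_{lj}}\hat\Lambda_i(\hat\bfbeta(u),u)\bigr\}.
\]
Let $\bfZ$ have the covariate law of the trial population, and let
$w=\exp(\bfbeta_0^T\bfZ)$. This law is common to the arms under randomization; in
general it is their mixture with weights $\rho_i=\lim n_i/n$. The target of
$\hat S_i(u,t_0)$ is $S_i(t_0)=\EE S_i(t_0|\bfZ)$, where
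$S_i(t_0|\bfZ)=\exp\{-w\Lambda_{0i}(t_0)\}$.

\subsection{Group Sequential Test of Treatment Effect}

The GS test of $H_0:S_0(t_0)=S_1(t_0)$ is based on
\[
\xi_n(u)=\sqrt n\{\hat S_1(u,t_0)-\hat S_0(u,t_0)\},\qquad t_0\le u\le\tau .
\]
From now on an omitted argument $\bfbeta$ equals $\bfbeta_0$. By independence of the
entry time, the mean of $S_{ki}(u,t)$ for $t>0$ is
\begin{equation}\label{factor}
s_{ki}(u,t)=G_i(u-t)r_{ki}(t),\qquad
r_{ki}(t)=\EE\{I(T_{i1}\wedge C_{i1}\ge t)w_{i1}\bfZ_{i1}^{\otimes k}\}.
\end{equation}
Thus the limits $e_i=r_{1i}/r_{0i}$ and $v_i=r_{2i}/r_{0i}-e_i^{\otimes2}$ of
$\bar\bfZ_i$ and $V_i$ are free of $u$. Suppressing $t_0$, set
\begin{gather*}
\gamma_i(u)=\int_0^{t_0}\frac{d\Lambda_{0i}(s)}{s_{0i}(u,s)},\qquad
Q_i=\int_0^{t_0}e_i\,d\Lambda_{0i},\qquad
\Sigma(u)=\sum_{i=0}^1\rho_i\int_0^uv_i(s)s_{0i}(u,s)\,d\Lambda_{0i}(s),\\
c_{i1}=\EE\{S_i(t_0|\bfZ)w\},\quad c_{i2}=\EE\{S_i(t_0|\bfZ)w\bfZ\},\quad
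D_i=c_{i1}Q_i-\Lambda_{0i}(t_0)c_{i2},\quad D=D_1-D_0 .
\end{gather*}

\begin{thm}[\citealp{ZLM24}]\label{main}
Assume model \eqref{model} and the regularity conditions of Section \ref{s:proof}.
Under $H_0$, the process $\{\xi_n(u):t_0\le u\le\tau\}$ converges weakly, in the
supremum norm, to a centered Gaussian process $\xi$ with continuous paths and
\begin{equation}\label{cov}
\EE\{\xi(u)\xi(u')\}=\sigma^2(u\vee u'),\qquad
\sigma^2(u)=\sum_{i=0}^1\frac{c_{i1}^2}{\rho_i}\gamma_i(u)+D^T\Sigma^{-1}(u)D .
\end{equation}
\end{thm}

For $u\le u'$ the limiting correlation is $\sigma(u')/\sigma(u)$, which is that of
the canonical joint distribution.

\section{Example}

The original conditions bound $s_{0i}$ away from zero. By \eqref{factor} at
$u=t=t_0$, this requires $G_i(0)>0$, that is, an initial cohort of patients. Some
such restriction is needed if monitoring begins at $t_0$. Under uniform accrual,
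$s_{0i}(t_0,s)=O(t_0-s)$, so $\gamma_i(t_0)=\infty$ whenever $\lambda_{0i}$ is
continuous and positive at $t_0$. The following supplement to Theorem \ref{main}
covers uniform accrual when monitoring begins at any later time.

\begin{prop}\label{accrual}
Let $u_*\in[t_0,\tau]$. In the conditions of Theorem \ref{main}, replace the lower
bound on $s_{0i}$ by $G_i(u_*-t_0)>0$ and $P(T_{i1}\wedge C_{i1}\ge\tau)>0$ for
$i=0,1$, and require $\Sigma(u)$ to be positive definite only for $u\ge u_*$. Then
the conclusion holds on $[u_*,\tau]$.
\end{prop}

\section{Discussion}

The earlier proof uses separate theories for linearization, normality and tightness.
Here linearization and tightness are two uses of inequality \eqref{key} below, and
normality concerns only a sum of independent variables. Incremental counting
processes, Lindeberg conditions, limits of predictable covariations and the
martingale central limit theorem all drop out. So do the theorems of \citet{BGY97}
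and the empirical process theory behind them, whose role is taken by Lemmas
\ref{doob} and \ref{parts}.

The proof also shows where the hypotheses act. Under $H_0$ the conditional SPs agree
at every covariate value, which is why averaging over the sampled covariates adds no
term to \eqref{cov}. Independence of the entry times makes the centering $e_i$ the
same at every analysis, and the earlier analysis time then cancels from the
covariance. This is an explicit instance of the structure that \citet{STR97} found
for efficient estimators.

\section*{Supplementary Materials}

\section{Proof of Theorem \ref{main}}\label{s:proof}

\head{Regularity conditions}

Let $\cR=\{(u,t):t_0\le u\le\tau,\ 0\le t\le u\}$. We use the following conditions of
\citet{ZLM24}, with their labels, for $i=0,1$ and $k=0,1,2$.
\begin{itemize}
\item[(A)] $\Lambda_{0i}(\tau)<\infty$.
\item[(B)] For some neighborhood $\cB$ of $\bfbeta_0$, $S_{ki}$ converges in
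probability, uniformly on $\cB\times\cR$, to a deterministic function $s_{ki}$.
\item[(D)] On $\cB\times\cR$, $s_{ki}$ is bounded and $s_{0i}$ is bounded away from
zero. The functions $s_{ki}(\cdot,u,t)$, $(u,t)\in\cR$, are equicontinuous at
$\bfbeta_0$.
\item[(E)] $n_i/n\to\rho_i\in(0,1)$.
\item[(F)] $\Sigma(u)$ is positive definite for $u\in[t_0,\tau]$.
\end{itemize}
The original (B) and (D) are written for all $(u,t)\in[0,\tau]^2$. Restricting them to
$\cR$ weakens them, and it is necessary to exclude $t>u$ because $S_{0i}$ vanishes
there. We do not use the original (C) and (G). The original theorem also mentions a
condition (H), but none is listed.

Since $Y_{ij}(u,0)=1$, (B) and the strong law give
$\EE\exp(\bfbeta^T\bfZ_{i1})<\infty$ on $\cB$. As $\bfbeta_0$ is interior to $\cB$,
\begin{equation}\label{mom}
\EE\{w_{i1}(1+|\bfZ_{i1}|)^4\}<\infty ,
\end{equation}
and the limits in (B) at $\bfbeta_0$ are the means \eqref{factor}.

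Besides the classical limit theorems for independent variables, we use three textbook
facts.
\begin{itemize}
\item[(i)] Doob's inequality: $\EE\max_{k\le m}X_k^q\le\{q/(q-1)\}^q\,\EE X_m^q$ for a
nonnegative submartingale $X$ and $q>1$.
\item[(ii)] If $H$ is predictable and $\EE\int H^2dA_{ij}<\infty$, then
$\int H\,dM_{ij}$ is a centered martingale with second moment $\EE\int H^2dA_{ij}$
\citep[Chapter 2]{FH91}.
\item[(iii)] Bounded processes $X_n$ on a compact interval converge weakly in the
supremum norm to a continuous process if their finite dimensional distributions
converge and
$\lim_{\eta\downarrow0}\limsup_nP\{\sup_{|u-u'|\le\eta}|X_n(u)-X_n(u')|>\varepsilon\}=0$
for every $\varepsilon>0$ \citep[Section 1.5]{VW96}.
\end{itemize}

\head{Martingales in two time scales}

Fix an arm and drop its index, writing $\Lambda$ for $\Lambda_{0i}$. Let
$\bfx_j=(1,\bfZ_j^T)^T$ and
\[
W(u,t)=n^{-1/2}\sum_j\bfx_jM_j(u,t),\qquad (u,t)\in[0,\tau]^2 .
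\]
Let $\Omega_n(\delta)$ be the supremum of $|W(u,t)-W(u',t')|$ over pairs of points that
agree in one coordinate and differ by at most $\delta$ in the other.

\begin{lem}\label{doob}
$\sup|W|=O_p(1)$ and $\lim_{\delta\downarrow0}\limsup_n\EE\,\Omega_n(\delta)^4=0$.
\end{lem}

\begin{proof}
Cut $(0,\tau]$ into $m$ equal intervals $J_k=(t_{k-1},t_k]$. Let $\phi$ range over the
$2m$ strips $\phi_j(s)=I(s\in J_k)$ and $\phi_j(s)=I(E_j+s\in J_k)$, and put
\[
W^\phi(u,t)=n^{-1/2}\sum_j\bfx_j\int_0^{t\wedge(u-E_j)^+}\phi_j\,dM_j .
\]
For a strip of the first kind this equals $W(u,t)-W(u,t_{k-1})$ when $t\in J_k$. For
one of the second kind it equals $W(u,t)-W(t_{k-1},t)$ when $u\in J_k$. Hence
$\Omega_n(\tau/m)\le3\max_\phi\sup|W^\phi|$.

Given the entry times, the processes $\bfx_j\int_0^t\phi_jdM_j$ are martingales for
the patients' independent filtrations $\cF^j_t$, and the $(u-E_j)^+$ are constants. So
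$W^\phi(u,\tau)$ is a martingale in $u$ for $\bigvee_j\cF^j_{(u-E_j)^+}$. Also
$W^\phi(u,t)$ is a martingale in $t$ for $\bigvee_j\cF^j_t$. This last filtration does
not depend on $u$, so $\sup_u|W^\phi(u,t)|$ is a submartingale in $t$. Apply (i) in $t$
and then in $u$, on finite grids, and refine the grids using right continuity:
\[
\EE\sup_{u,t}|W^\phi(u,t)|^4\le(4/3)^4\,\EE\sup_u|W^\phi(u,\tau)|^4
\le(4/3)^8\,\EE|W^\phi(\tau,\tau)|^4 .
\]
Now $\sqrt n\,W^\phi(\tau,\tau)$ is a sum of at most $n$ independent centered vectors,
whose second and fourth moments are at most
\[
\nu_\phi=\EE\Bigl(|\bfx_1|^2w_1\int_0^\tau\phi_1\,d\Lambda\Bigr)
\qquad\hbox{and}\qquad
\kappa=\EE\bigl[|\bfx_1|^4\{N_1(\tau)+A_1(\tau)^4\}\bigr].
\]
Expanding the fourth power gives $\EE|W^\phi(\tau,\tau)|^4\le3\nu_\phi^2+\kappa/n$.
Given $\bfZ_1$, the variable $A_1(\tau)$ is at most $w_1\Lambda(\tau)$ and, by
\eqref{model}, is stochastically smaller than a unit exponential, whose third moment
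is 6. Therefore $\EE\{N_1(\tau)+A_1(\tau)^4\mid\bfZ_1\}\le7w_1\Lambda(\tau)$, and
$\kappa<\infty$ by \eqref{mom}.

Taking $m=1$ proves the first claim. For general $m$,
\[
\limsup_n\EE\,\Omega_n(\tau/m)^4\le3^5(4/3)^8\Bigl(\max_\phi\nu_\phi\Bigr)\sum_\phi\nu_\phi .
\]
The sum is at most $2\Lambda(\tau)\EE(|\bfx_1|^2w_1)$, and the maximum tends to zero as
$m\to\infty$ because $\Lambda$ is uniformly continuous.
\end{proof}

For a left continuous $g:[0,\tau]\to\mathbb R^{p+1}$ of bounded variation, let
$\|g\|_V$ be $|g(\tau)|$ plus the total variation of $g$. Write
$\|g\|_1=\int_0^\tau|g(s)|ds$ and $W_u[g]=\int_0^\tau g(s)^TW(u,ds)$. The next lemma
holds path by path, so its integrands may depend on all the data.

\begin{lem}\label{parts}
For such functions $f$ and $g$, and for $\delta=\tau/m$ and $|u-u'|\le\delta$,
\begin{align}
|W_u[g]|&\le\|g\|_V\sup|W|,\label{crude}\\
|W_u[f]-W_{u'}[g]|&\le\Omega_n(\delta)\bigl(\|f\|_V+2\|g\|_V+\delta^{-1}\|f-g\|_1\bigr).\label{key}
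\end{align}
\end{lem}

\begin{proof}
If $F$ is right continuous and of bounded variation with $F(0)=0$, then
\[
\Bigl|\int_0^\tau g^TdF\Bigr|=\Bigl|g(\tau)^TF(\tau)-\int_{[0,\tau)}F^Tdg\Bigr|
\le\|g\|_V\sup|F| .
\]
This gives \eqref{crude} and $|W_u[g]-W_{u'}[g]|\le\Omega_n(\delta)\|g\|_V$. Let
$\tilde W$ interpolate $W(u,\cdot)$ linearly between the multiples of $\delta$. It lies
within $\Omega_n(\delta)$ of $W(u,\cdot)$, and its slope has norm at most
$\Omega_n(\delta)/\delta$. Integrating $f-g$ separately against $W(u,\cdot)-\tilde W$
and $\tilde W$ gives
$|W_u[f-g]|\le\Omega_n(\delta)(\|f-g\|_V+\delta^{-1}\|f-g\|_1)$. Adding the two bounds
proves \eqref{key}.
\end{proof}

\head{An exact representation of $\xi_n(u)$}

We restore the arm index, writing $W_i$, $W_{iu}$ and $\Omega_{in}$. Statements about
estimators hold for all $u\in[t_0,\tau]$ on an event whose probability tends to one,
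and all limits are uniform in $u$.

Let $\cB_n$ be the closed ball of radius $n^{-1/4}$ about $\bfbeta_0$. Each entry of
$S_{ki}(\bfbeta,u,\cdot)$ has total variation at most
$S_{0i}(\bfbeta,u,0)+{\rm tr}\,S_{2i}(\bfbeta,u,0)$. By (B) and (D), the functions
$1/S_{0i}$, $\bar\bfZ_i$, $\bar\bfZ_i/S_{0i}$ and $V_i$, set to zero for $s>u$,
therefore have variation in $s$ bounded by a constant. They converge, uniformly on
$\cB_n\times\cR$, to $1/s_{0i}$, $e_i$, $e_i/s_{0i}$ and $v_i$, which obey the same
bound. Integrate them against
\begin{equation}\label{dm}
\frac1{n_i}\sum_jN_{ij}(u,ds)=S_{0i}(u,s)\,d\Lambda_{0i}(s)+\frac1{n_i}\sum_jM_{ij}(u,ds).
\end{equation}
The last term contributes $O_p(n^{-1/2})$ by \eqref{crude} and Lemma \ref{doob}. Thus,
uniformly for $\bfbeta\in\cB_n$,
\begin{equation}\label{lln}
n^{-1}\cI(\bfbeta,u)\parrow\Sigma(u),\qquad
\hat\Lambda_i(\bfbeta,u)\parrow\Lambda_{0i}(t_0),\qquad
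-\frac{\partial\hat\Lambda_i(\bfbeta,u)}{\partial\bfbeta}\parrow Q_i .
\end{equation}

The compensators cancel in the score at $\bfbeta_0$, so
\begin{equation}\label{score}
U(\bfbeta_0,u)=\sum_{i,j}\int_0^u\{\bfZ_{ij}-\bar\bfZ_i(u,s)\}M_{ij}(u,ds),
\end{equation}
which is $O_p(n^{1/2})$ by \eqref{crude}. By \eqref{factor} and (F),
$\Sigma(u)\ge\Sigma(t_0)>0$. On the boundary of $\cB_n$, the log partial likelihood
minus its value at $\bfbeta_0$ is thus at most $O_p(n^{1/4})-an^{1/2}$ for some $a>0$.
It is concave, and strictly so on $\cB_n$. Hence $\hat\bfbeta(u)$ exists, is unique and
lies in $\cB_n$. Let $\bar\Sigma(u)$ and $\bar Q_i(u)$ be the averages of $n^{-1}\cI$
and $-\partial\hat\Lambda_i/\partial\bfbeta$ along the segment from $\bfbeta_0$ to
$\hat\bfbeta(u)$. Then
$\hat\bfbeta(u)-\bfbeta_0=n^{-1}\bar\Sigma^{-1}(u)U(\bfbeta_0,u)$, and \eqref{dm} gives
\begin{equation}\label{bres}
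\hat\Lambda_i(\hat\bfbeta(u),u)-\Lambda_{0i}(t_0)
=\frac1{n_i}\sum_j\int_0^{t_0}\frac{M_{ij}(u,ds)}{S_{0i}(u,s)}
-\frac1n\bar Q_i(u)^T\bar\Sigma^{-1}(u)U(\bfbeta_0,u).
\end{equation}

We now use $H_0$. The map $y\mapsto\EE e^{-yw}$ is strictly decreasing, so
$\Lambda_{00}(t_0)$ and $\Lambda_{01}(t_0)$ have a common value $L$. Consequently
$c_{01}=c_{11}=:c$, $c_{02}=c_{12}$ and $D=c(Q_1-Q_0)$. Put
$\psi(\bfbeta,y,\bfz)=e^{\bfbeta^T\bfz}\exp(-ye^{\bfbeta^T\bfz})$. By the mean value
theorem,
\begin{equation}\label{mvt}
\xi_n(u)=\sqrt n\,\hat c(u)\{\hat\Lambda_0(\hat\bfbeta(u),u)-\hat\Lambda_1(\hat\bfbeta(u),u)\},
\qquad
\hat c(u)=\frac1n\sum_{i,j}\psi(\hat\bfbeta(u),\tilde L(u),\bfZ_{ij}),
\end{equation}
where $\tilde L(u)$ lies between the two Breslow estimates and tends to $L$ by
\eqref{lln}. For $y\ge0$ and $\bfbeta$ in a small cube about $\bfbeta_0$, $\psi$ is
bounded by the sum of $e^{\bfbeta^T\bfz}$ over the vertices, which is integrable. The
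expected oscillation of $\psi$ over a shrinking neighborhood of $(\bfbeta_0,L)$
therefore tends to zero, and the law of large numbers gives $\hat c(u)\parrow c$.

Substituting \eqref{score} and \eqref{bres} into \eqref{mvt} yields the identity
\begin{equation}\label{exact}
\xi_n(u)=\sum_{i=0}^1W_{iu}[\hat g_{iu}].
\end{equation}
Here $\hat g_{iu}(s)$ and its limit $g_{iu}(s)$ vanish for $s>u$. For $s\le u$ they
are defined, with $\bfx=(1,\bfz^T)^T$, by
\begin{align*}
\hat g_{iu}(s)^T\bfx&=\hat c(u)\Bigl[(-1)^i\frac{nI(s\le t_0)}{n_iS_{0i}(u,s)}
+\{\bar Q_1(u)-\bar Q_0(u)\}^T\bar\Sigma^{-1}(u)\{\bfz-\bar\bfZ_i(u,s)\}\Bigr],\\
g_{iu}(s)^T\bfx&=(-1)^i\frac{c\,I(s\le t_0)}{\rho_is_{0i}(u,s)}
+D^T\Sigma^{-1}(u)\{\bfz-e_i(s)\}.
\end{align*}
By the bounds and limits above, $\|\hat g_{iu}\|_V$ and $\|g_{iu}\|_V$ are at most a
constant $K$, and $\sup_u\|\hat g_{iu}-g_{iu}\|_1\parrow0$. Define
$\xi_n^*(u)=\sum_iW_{iu}[g_{iu}]$. For each fixed $\delta=\tau/m$, inequality
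\eqref{key} with $u'=u$ shows that, with probability tending to one,
\[
\sup_u|\xi_n(u)-\xi_n^*(u)|\le(3K+1)\{\Omega_{0n}(\delta)+\Omega_{1n}(\delta)\}.
\]
By Lemma \ref{doob} the left side tends to zero in probability. It remains to verify
(iii) for $\xi_n^*$.

\head{Finite dimensional distributions of $\xi_n^*(u)$}

The $g_{iu}$ are deterministic and bounded. So $\sqrt n\,\xi_n^*$ is a sum of
independent, centered, square integrable terms, identically distributed within each
arm, and the multivariate central limit theorem applies. By (ii) and polarization, the
limiting covariance at $u\le u'$ is
\[
\sum_{i=0}^1\rho_i\int_0^u
\EE\bigl[\{g_{iu}(s)^T\bfx_{i1}\}\{g_{iu'}(s)^T\bfx_{i1}\}Y_{i1}(u,s)w_{i1}\bigr]
d\Lambda_{0i}(s).
\]
The weight $Y_{i1}(u,s)w_{i1}$ has mean $s_{0i}(u,s)$. Under the normalized weight,
$\bfZ_{i1}-e_i(s)$ has mean zero and covariance $v_i(s)$. The cross terms therefore
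vanish, leaving
\[
\sum_{i=0}^1\frac{c^2}{\rho_i}\int_0^{t_0}
\frac{s_{0i}(u,s)\,d\Lambda_{0i}(s)}{s_{0i}(u,s)s_{0i}(u',s)}
+D^T\Sigma^{-1}(u)\Sigma(u)\Sigma^{-1}(u')D=\sigma^2(u').
\]

\head{Tightness of $\xi_n^*(u)$}

Since $G_i$ has at most countably many jumps, $G_i(u'-s)\to G_i(u-s)$ for almost every
$s$ as $u'\to u$. By \eqref{factor} and dominated convergence, $\Sigma$ is continuous
and $u\mapsto g_{iu}$ is continuous in $\|\cdot\|_1$, hence uniformly continuous on
$[t_0,\tau]$. Given $\delta=\tau/m$, choose $\eta\in(0,\delta]$ such that
$\|g_{iu}-g_{iu'}\|_1\le\delta$ for $|u-u'|\le\eta$ and $i=0,1$. Then \eqref{key} gives
\[
\sup_{|u-u'|\le\eta}|\xi_n^*(u)-\xi_n^*(u')|
\le(3K+1)\{\Omega_{0n}(\delta)+\Omega_{1n}(\delta)\}.
\]
Lemma \ref{doob} and (iii) complete the proof of Theorem \ref{main}. \qed

\section{Proof of Proposition \ref{accrual}}

Restrict $u$ to $[u_*,\tau]$. Since $r_{0i}(\tau)>0$ and $s_{0i}(u_*,t_0)>0$, the
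functions $e_i$, $v_i$ and $g_{iu}$ keep the properties used above, so $\xi_n^*$ has
the stated limit. Fix an arm and take $0<\varepsilon<G_i(u_*-t_0)$. Call the set of
$(u,s)\in\cR$ with $G_i(u-s)<\varepsilon$ the edge; on it $s>t_0$. Off the edge,
$s_{0i}(u,s)\ge\varepsilon r_{0i}(\tau)$, and the preceding arguments apply to the
integrands restricted to that region. The edge contributes $O(\varepsilon)$ to
$\Sigma(u)$. To recover \eqref{lln}, the bound on the score and
$\sup|\xi_n-\xi_n^*|\parrow0$, it therefore suffices to show that its contributions to
\begin{equation}\label{edge}
n^{-1}\cI(\bfbeta,u)\qquad\hbox{and}\qquad
n^{-1/2}\sum_j\int_0^u\{\bar\bfZ_i(u,s)-e_i(s)\}M_{ij}(u,ds)
\end{equation}
vanish in probability, uniformly in $u$ and $\bfbeta\in\cB_n$, as $n\to\infty$ and
then $\varepsilon\downarrow0$.

Drop the arm index and number the patients in order of entry, breaking ties by their
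original labels. The $(T_l,C_l,\bfZ_l)$ remain independent and identically
distributed, and we extend them to an infinite such sequence. Write
$Y_l(s)=I(T_l\wedge C_l\ge s)$. The risk set at $(u,s)$ is $\{l\le k:Y_l(s)=1\}$, where
$k$ is the number of entries by time $u-s$. Because $G(E)<\varepsilon$ has probability
at most $\varepsilon$ for an entry time $E$ drawn from $G$, with probability tending to
one $k\le2\varepsilon n$ throughout the edge.

Let $\underline w_l$ and $\overline w_l$ be the minimum and maximum of
$e^{\bfbeta^T\bfZ_l}$ over a small cube about $\bfbeta_0$. Apply the strong law to
$Y_l(\tau)\underline w_l$ and $\overline w_l|\bfZ_l|^2$. It gives a finite random
variable $\Gamma$, with law free of $n$ and $\varepsilon$, such that
\[
\sum_{l\le k}Y_l(s)\underline w_l\ge k/\Gamma,\qquad
\sum_{l\le k}\overline w_l|\bfZ_l|^2\le k\Gamma
\]
for all $k$ and $s\le\tau$ with a nonempty risk set. Hence ${\rm tr}\,V\le\Gamma^2$,
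and the first contribution in \eqref{edge} is at most $2\varepsilon\Gamma^2$.

Next, $|\bar\bfZ-e|\le\Gamma|\bar\zeta_k|$, where $\bar\zeta_k(s)$ is the average of
the centered vectors $\zeta_l(s)=Y_l(s)w_l\{\bfZ_l-e(s)\}$ over $l\le k$. The second
contribution is thus at most
\[
\Gamma\,n^{-1/2}\sum_{j\le2\varepsilon n}\int_0^\tau\sup_{k\ge j}|\bar\zeta_k(s)|\,d(N_j+A_j)(s).
\]
The integrand is predictable, and $\bar\zeta_k(s)$ is a reverse martingale in $k$. By
the Cauchy--Schwarz inequality and (i) with $q=2$, the $j$th integral has mean
\[
2\int_0^\tau\EE\Bigl\{Y_jw_j\sup_{k\ge j}|\bar\zeta_k|\Bigr\}d\Lambda
\le\frac4{\sqrt j}\int_0^\tau\bigl\{\EE(Y_1w_1^2)\,\EE|\zeta_1|^2\bigr\}^{1/2}d\Lambda .
\]
The last integral is finite, because $e$ is bounded and
\[
\int_0^\tau\EE(Y_1w_1^2|\bfx_1|^2)\,d\Lambda=\EE\{w_1|\bfx_1|^2A_1(\tau)\}
\le\EE(w_1|\bfx_1|^2).
\]
Summing over $j$ bounds the second contribution by $\Gamma$ times a variable of mean
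$O(\sqrt\varepsilon)$, uniformly in $n$. \qed

\end{document}
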